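# A sharp threshold for the common eigenvectors of linear time series in moderately high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a $p$-dimensional Gaussian moving average process whose coefficient matrices share an unknown orthonormal eigenbasis, and whose joint eigenvalues are sampled from a two-parameter family. This article determines how well a common eigenvector can be estimated from $n$ observations. There is an explicit critical sample size $n_c$, proportional to $p\log p$, such that the best attainable squared inner product with the eigenvector is asymptotically $(1-n_c/n)_+^{2/3}$. Below $n_c$ every estimator is asymptotically orthogonal to the eigenvector, although $p/n\to0$ and the sample autocovariance matrices are consistent in operator norm. The impossibility result follows from information inequalities of all orders, indexed by paths. A matching estimator is built from unbiased estimators of the determinant and the adjugate of a recursively defined matrix pencil.

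## 1 Introduction

Wang, Aue and Paul (2015) study $p$-dimensional linear processes whose coefficient matrices are diagonalized by one matrix $\mathbf U$, the eigenvalues attached to its $j$th column being functions of a parameter $\alpha_j\in\mathbb R^{m_0}$. For $p/n\to0$ they find the limiting spectral distributions of $\sqrt{n/p}\,(\mathbf S_\tau-\mathbf\Sigma_\tau)$, where $\mathbf S_\tau$ is the symmetrized lag-$\tau$ sample autocovariance matrix and $\mathbf\Sigma_\tau$ its mean. These limits do not involve $\mathbf U$. The question asked here is at which point in the regime $p/n\to0$ the columns of $\mathbf U$ become visible, and whether they do so gradually or at a threshold. It is answered exactly for $m_0=2$, a case that includes the MA(2) process and the MA(1) process with a scale factor.

Spectral limits for this model were also obtained by Liu, Aue and Paul (2015) and, without commutativity, by Bhattacharjee and Bose (2016). Namdari, Aue and Paul (2025) estimate the distribution of the $\alpha_j$. Estimating $\mathbf U$ is the problem of second-order blind source separation (Belouchrani et al., 1997), whose theory for fixed $p$ is given in Miettinen et al. (2016). For a spatial version, Zhang, Hao and Yao (2022) prove consistency under an eigengap condition that forces $p=o(n^{1/3})$. Wahl (2020) derives first-order information inequalities for eigenprojections from group invariance.

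The closest work is Bi et al. (2026), on sources whose variances change across environments. For separated variance profiles filling one, two or three dimensions, they find that the sample size needed for small mean loss has order $p^2$, $p\log p$ or $p$, respectively. The order $p\log p$ is therefore not new.

The contribution of the present paper is to show that a phase transition occurs at this order, to locate it, and to compute the optimal accuracy on both sides. These facts appear not to be known in any joint diagonalization model. The transition differs from that of spiked covariance matrices (Paul, 2007): the eigenvalue lies inside the joint spectrum, and the squared overlap vanishes with exponent $2/3$ rather than linearly.

Several ideas are borrowed. Higher-order information inequalities go back to Bhattacharyya (1946). Unbiased estimation of matrix polynomials follows Hoeffding (1948) and Kong and Valiant (2017). Second moments of characteristic polynomials are used by Bordenave, Chafaï and García-Zelada (2022), sums over self-avoiding paths by Hopkins and Steurer (2017), and pencils for joint spectra by Loring (2015). Removing one scale at a time is familiar from the physics of critical long-range couplings (Levitov, 1990).

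Section 2 states the result and explains it informally. Examples and applications follow in Sections 3 and 4, and the proof in Sections 5–7. Quoted lemmas are collected in the Appendix.

## 2 Main results

### 2.1 Assumptions

For fixed $q$, the observations are $X_1,\dots,X_n$ from the MA($q$) process
$$X_t=\sum_{\ell=0}^q\mathbf A_\ell Z_{t-\ell},\qquad t\in\mathbb Z.$$
The operator and Frobenius norms of a matrix are written $\|\cdot\|$ and $\|\cdot\|_F$.

**Assumption 2.1.** The innovations satisfy

- **Z1** The $Z_t$ are independent $N(0,\mathbf I_p)$ vectors.

**Assumption 2.2.** The coefficient matrices are independent of the innovations and satisfy

- **A1** $\mathbf A_\ell=\mathbf U\,\mathrm{diag}(f_\ell(\alpha_1),\dots,f_\ell(\alpha_p))\mathbf U^T$, where $\mathbf U=[u_1:\cdots:u_p]$ is Haar distributed on the orthogonal group and independent of the $\alpha_j$;
- **A2** The known real functions $f_\ell$ are continuously differentiable near a compact set $\mathcal Q\subset\mathbb R^2$, and $\psi(\mathbf b,\theta)=|\sum_\ell f_\ell(\mathbf b)e^{\mathbf i\ell\theta}|^2$ is positive on $\mathcal Q\times[0,2\pi]$;
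- **A3** $\alpha_1=\mathbf a$ is a known interior point of $\mathcal Q$, and $\alpha_2,\alpha_3,\dots$ are i.i.d. with a bounded density $\rho$ on $\mathcal Q$ that is continuous and positive at $\mathbf a$;
- **A4** The Fisher information $\mathcal I(\mathbf a)=\frac1{4\pi}\int_0^{2\pi}\nabla\log\psi(\mathbf a,\theta)\,\nabla\log\psi(\mathbf a,\theta)^Td\theta$ is invertible;
- **A5** $\int_0^{2\pi}\{\psi(\mathbf b,\theta)/\psi(\mathbf a,\theta)-1\}\nabla\log\psi(\mathbf a,\theta)\,d\theta\ne0$ for $\mathbf b\in\mathcal Q\setminus\{\mathbf a\}$.

The point $\mathbf a$ names the eigenvector to be estimated. Condition **A5** says that the Whittle score at $\mathbf a$ has mean zero under no other parameter. It holds automatically in the examples of Section 3.

### 2.2 Result for MA($q$) processes

Define the critical sample size
$$n_c=\frac{3\pi}{4}\,\frac{\rho(\mathbf a)}{\sqrt{\det\mathcal I(\mathbf a)}}\;p\log p.$$

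**Theorem 2.1.** *Suppose that **Z1** and **A1**–**A5** hold and that $p,n\to\infty$ with $n_c/n\to\lambda\in(0,\infty)$. Then*
$$\sup_{\hat u}\mathbb E\langle\hat u,u_1\rangle^2\to(1-\lambda)_+^{2/3},\qquad \inf_{\hat{\mathbf P}}\mathbb E\|\hat{\mathbf P}-u_1u_1^T\|_F^2\to1-(1-\lambda)_+^{4/3},$$
*where $\hat u$ ranges over unit vector estimators and $\hat{\mathbf P}$ over matrix estimators, possibly randomized. The limits are the same whether or not the estimators may use $\alpha_2,\dots,\alpha_p$.*

**Remark 2.1.** Monotonicity in $n$ extends the theorem to $\lambda=0$ and $\lambda=\infty$. The estimators constructed below are orthogonally equivariant, so the limits are also minimax values over deterministic $\mathbf U$. No claim is made that these estimators can be computed in polynomial time.

### 2.3 Intuition

This heuristic is not used in the proof. Adding the Cramér–Rao bounds for the rotations of $u_1$ toward each $u_j$ gives, in the limit,
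$$s=2\lambda/3.$$
In two dimensions every dyadic range of distances $|\alpha_j-\mathbf a|$ contributes equally to $s$.

Suppose that the directions $u_j$ are removed in shells, starting with the most distant. At relative noise variance $v$, a shell of weight $ds$ costs a fraction $v\,ds$ of the squared overlap. Its removal also leaves products of two noise entries in the remaining matrices, which at best raises the variance by $dv=\frac32v^2ds$. Hence $v=(1-3s/2)^{-1}$, and the squared overlap is $\exp(-\int v\,ds)=(1-3s/2)^{2/3}$. The threshold is the point at which $v$ diverges.

## 3 Examples

**Example 3.1.** Consider $X_t=Z_t+\mathbf A_1Z_{t-1}+\mathbf A_2Z_{t-2}$ with $f_\ell(\mathbf a)=a_\ell$ for $\ell=1,2$, and $\mathcal Q$ inside the invertibility triangle $|a_2|<1$, $|a_1|<1+a_2$. Here $\int\log\psi\,d\theta=0$. Among the cosine polynomials of degree at most two divided by $\psi(\mathbf a,\cdot)$, only constants are therefore orthogonal to both scores. If $\psi(\mathbf b,\cdot)/\psi(\mathbf a,\cdot)$ is constant, then $\mathbf b=\mathbf a$, so **A5** holds. The standard formula for $\mathcal I$ gives
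$$n_c=\tfrac{3\pi}{4}\,\rho(\mathbf a)\,(1-a_2)\sqrt{(1+a_2)^2-a_1^2}\;p\log p.$$

**Example 3.2.** Consider $X_t=\mathbf B^{1/2}(Z_t+\mathbf AZ_{t-1})$, as in Theorem 2.3 of Wang, Aue and Paul (2015), where $\mathbf A$ and $\mathbf B$ have joint eigenvalues $(a,b)$ with $|a|<1$ and $b>0$. The two derivatives of $\psi$ span all cosine polynomials of degree at most one, so **A5** holds, and
$$n_c=\tfrac{3\pi}{4}\,\rho(a,b)\,b\sqrt{2(1-a^2)}\;p\log p.$$

## 4 Applications

Suppose that all $\alpha_j$ are drawn from $\rho$ and known, that the assumptions hold at $\rho$-almost every $\mathbf a$, and that $p\log p/n\to c\in(0,\infty)$. By exchangeability and dominated convergence, the best value of $p^{-1}\sum_j\mathbb E\langle\hat u_j,u_j\rangle^2$ over unit vectors $\hat u_j$ tends to
$$\int\Big(1-\frac{3\pi c\,\rho(\mathbf a)}{4\sqrt{\det\mathcal I(\mathbf a)}}\Big)_+^{2/3}\rho(\mathbf a)\,d\mathbf a.$$
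A level set of the ratio of $\rho$ to Jeffreys' density thus divides the parameter space. On one side, the sources $u_j^TX_t$ can be partly extracted from future observations. On the other, every estimated linear combination of the coordinates is asymptotically uncorrelated with the source it targets.

## 5 Proof of Theorem 2.1

### 5.1 Geometry of the joint eigenvalues

Write $\psi_j=\psi(\alpha_j,\cdot)$. Let $\mathcal H$ be the space of real cosine polynomials of degree at most $q$, with inner product $\langle g,g'\rangle=\frac1{2\pi}\int_0^{2\pi}gg'\psi_1^{-2}d\theta$. The two derivatives of $\psi$ at $\mathbf a$ have Gram matrix $2\mathcal I(\mathbf a)$ and span a plane $\mathcal H_0$. An orthonormal basis $g_1,g_2$ identifies this plane with $\mathbb C$.

Put $x_j=\psi_j-\psi_1$, and let $z_j\in\mathbb C$ be its projection on $\mathcal H_0$. By **A4**, **A5** and the inverse function theorem, $|x_j-z_j|=o(|z_j|)$ as $z_j\to0$. Moreover, $z_2$ has a density near zero that tends there to $\rho_0=\rho(\mathbf a)/(2\sqrt{\det\mathcal I(\mathbf a)})$. Note that $\pi\rho_0\,p\log p/n\to s=2\lambda/3$, and set $\Lambda=(n/p)^{1/4}\to\infty$.

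**Lemma 5.1.** *(a) With probability tending to one, $\#\{j\ge2:|z_j|\le r\}\le\Lambda pr^2$ for all $r>0$.*

*(b) For $0\le\eta<\eta'\le1/2$ and a continuous function $\phi$ on the unit circle with average $\bar\phi$,*
$$\frac1n\sum_{p^{-\eta'}\le|z_j|<p^{-\eta}}\frac{\phi(z_j/|z_j|)}{|z_j|^2}\to2(\eta'-\eta)s\bar\phi\quad\text{in probability.}$$

*Proof.* Part (a) follows from $\mathbb P(|z_2|\le r)\le Cr^2$ and Lemma A.1. In (b), polar coordinates give the limit of the mean, and the variance is $O(p^2/n^2)$. ∎

It suffices to argue along subsequences on which, almost surely, (a) holds eventually and (b) holds for all rational $\eta,\eta'$ and all $\phi$. Sections 6 and 7 condition on such a sequence $(\alpha_j)$. Their conclusions concern bounded quantities and can then be integrated.

### 5.2 Reduction to two bounds

Let $\mathbf P$ be the conditional expectation of $u_1u_1^T$ given the data and all $\alpha_j$. Put $w=\mathbb E\,\mathrm{Tr}\,\mathbf P^2$ and $w_*=(1-\lambda)_+^{4/3}$.

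**Proposition 5.1.** *For all finite positive constants $c_\kappa<(1-\lambda)_+^{-2\kappa/3}$, $\kappa=1,2$,*
$$\mathbb E\,\mathrm{Tr}\,\mathbf P^3\ge c_1w^2-o(1),\qquad w\ge c_2w^2-o(1).$$

**Proposition 5.2.** *If $\lambda<1$, there are real symmetric estimators $\hat{\mathbf P}$, not using $\alpha_2,\dots,\alpha_p$, with $\|\hat{\mathbf P}\|_F^2\le w_*$ and $\limsup\mathbb E\|\hat{\mathbf P}-u_1u_1^T\|_F^2\le1-w_*$.*

These imply the theorem. All estimators satisfy
$$\mathbb E\|\hat{\mathbf P}-u_1u_1^T\|_F^2=1-w+\mathbb E\|\hat{\mathbf P}-\mathbf P\|_F^2,\qquad\mathbb E\langle\hat u,u_1\rangle^2=\mathbb E[\hat u^T\mathbf P\hat u]\le\sqrt w.$$
Proposition 5.1 gives $\limsup w\le w_*$, which settles the case $\lambda\ge1$.

For $\lambda<1$, Proposition 5.2 then gives $w\to w_*$ and $\mathbb E\|\hat{\mathbf P}-\mathbf P\|_F^2\to0$. Consequently,
$$w_*^{3/2}-o(1)\le\mathbb E\,\mathrm{Tr}\,\mathbf P^3\le\mathbb E\big[\|\mathbf P\|\,\|\mathbf P\|_F^2\big]\le w_*\mathbb E\|\mathbf P\|+o(1).$$
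A leading eigenvector $\hat u$ of $\hat{\mathbf P}$ satisfies $\hat u^T\mathbf P\hat u\ge\|\mathbf P\|-2\|\hat{\mathbf P}-\mathbf P\|_F$, so it attains $\sqrt{w_*}$ in the limit. ∎

## 6 Proof of Proposition 5.1

The posterior mean is an orthogonally equivariant function of the data. One may therefore take $\mathbf U=\mathbf I$, and then
$$w=\mathbb E\,\mathbf P_{11}=\sum_{j,k}\mathbb E\,\mathbf P_{jk}^2,\qquad\mathbb E\,\mathrm{Tr}\,\mathbf P^3=\sum_k\mathbb E\,\mathbf P_{1k}^2.\tag{6.1}$$
Here $w$ is conditional on $(\alpha_j)$. The unconditional statement follows by Jensen's inequality.

### 6.1 Derivatives along paths

Let $\mathbf T(g)$ be the $n\times n$ Toeplitz matrix with symbol $g$. Let $\Theta$ be a symmetric $p\times p$ matrix with entries in $\mathcal H$, close to $\Theta^0=\mathrm{diag}(\psi_j)$. Consider centered Gaussian data whose $j$th and $k$th coordinate series have cross-covariance $\mathbf T(\Theta_{jk})$. The mean $\mathbf F(\Theta)$ of the statistic $\mathbf P$ under this law is smooth, and for orthogonal $\mathbf O$ near $\mathbf I$,
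$$\mathbf F(\mathbf O\Theta\mathbf O^T)=\mathbf O\mathbf F(\Theta)\mathbf O^T.\tag{6.2}$$

A *path* of length $|\sigma|=l\ge0$ is a sequence $\sigma=(j_0,\dots,j_l)$ of distinct indices, called vertices. Let $c(\sigma)$ be the mixed derivative at $\Theta^0$ of $\mathbf F_{j_0j_l}$ with respect to $\Theta_{j_0j_1},\dots,\Theta_{j_{l-1}j_l}$. It is an $l$-linear form on $\mathcal H$, with one slot per edge, and $|c(\sigma)|$ denotes its Hilbert–Schmidt norm. In particular, $c((1))=w$.

**Lemma 6.1.** *If $j,k$ are neighbors in $\sigma$, inserting $x_k-x_j$ in the slot of their edge turns $c(\sigma)$ into $c(\sigma\setminus j)-c(\sigma\setminus k)$.*

*Proof.* By antisymmetry, assume that $j$ precedes $k$. With $\Omega=e_je_k^T-e_ke_j^T$, (6.2) gives
$$D\mathbf F(\Theta)[\Omega\Theta-\Theta\Omega]=\Omega\mathbf F(\Theta)-\mathbf F(\Theta)\Omega.$$
Take the entry $(j_0,j_l)$ and differentiate at $\Theta^0$ along the other edges of $\sigma$. The term in which no derivative falls on $\Omega\Theta-\Theta\Omega$ is the stated contraction of $c(\sigma)$.

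A derivative falling on this commutator vanishes unless its edge meets $j$ or $k$. The preceding edge $\{i,j\}$ is turned into minus the edge $\{i,k\}$ and contributes $-c(\sigma\setminus j)$. The following edge likewise contributes $c(\sigma\setminus k)$. If $j$ or $k$ is an endpoint, the corresponding term arises on the right side instead, with the opposite sign. ∎

**Lemma 6.2.** *Let $H$ be fixed and let $\mathcal K$ be a set of vertices with $\max_{j\in\mathcal K}|x_j|\to0$. Uniformly in $j,k\in\mathcal K$,*
$$\sum_\sigma n^{-|\sigma|}|c(\sigma)|^2\le(1+o(1))\,\mathbb E\,\mathbf P_{jk}^2,$$
*where the sum is over paths in $\mathcal K$ from $j$ to $k$ of length at most $H$.*

*Proof.* In an orthonormal basis of $\mathcal H$, the coordinates of $c(\sigma)$ are inner products of $\mathbf P_{jk}$ with derivatives of the likelihood ratio. By Bessel's inequality it suffices that these derivatives, scaled by $n^{-|\sigma|/2}$, have Gram matrix $\mathbf I+o(1)$ in operator norm.

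Let $\mathbf B$ have blocks $\mathbf T(\psi_i)^{-1/2}\mathbf T(\Theta_{ii'}-\Theta^0_{ii'})\mathbf T(\psi_{i'})^{-1/2}$, and define $\mathbf B'$ from $\Theta'$ in the same way. A Gaussian integral shows that the two likelihood ratios have inner product
$$\det(\mathbf I-\mathbf B\mathbf B')^{-1/2}=\exp\Big(\sum_{r\ge1}\frac{\mathrm{Tr}(\mathbf B\mathbf B')^r}{2r}\Big).$$
Differentiate along $\sigma$ in $\Theta$ and along $\sigma'$ in $\Theta'$. Edges of the two paths alternate in every trace. The result thus vanishes unless the paths have the same length $l$ and the same vertex set, so the Gram matrix is block diagonal with blocks of bounded size.

Each differentiated trace is $O(n)$. Only $(\frac12\mathrm{Tr}\,\mathbf B\mathbf B')^l/l!$ can therefore contribute at order $n^l$, and this term forces $\sigma=\sigma'$. By Lemma A.2 and $\max_{\mathcal K}|x_j|\to0$, each edge then contributes $n(\langle g,g'\rangle+o(1))$, where $g,g'$ are the directions of differentiation. ∎

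### 6.2 Adding one shell

Fix $H$ and a rational $\varepsilon\in(0,1)$. Divide $(0,1/2)$ into $H$ equal intervals, and shrink each about its midpoint by the factor $1-\varepsilon$. Let $\mathcal K_1,\dots,\mathcal K_H$ be the sets of vertices for which $-\log|z_k|/\log p$ lies in these intervals, ordered by increasing $|z_k|$. Put $\mathcal K_0=\{1\}$, $\delta=(1-\varepsilon)s/H$ and $\hat x_k=x_k/|x_k|$. By Lemma 5.1,
$$\sum_{k\in\mathcal K_h}\frac{\hat x_k\otimes\hat x_k}{n|x_k|^2}\to\frac\delta2\,\mathrm{Proj}_{\mathcal H_0},\tag{6.3}$$
and, uniformly in $k\in\mathcal K_h$ and $j\in\mathcal K_{<h}=\mathcal K_0\cup\dots\cup\mathcal K_{h-1}$,
$$\frac{|x_j|}{|x_k|}\to0,\qquad\frac{\#\mathcal K_{<h}}{n|x_k|^2}\to0.\tag{6.4}$$

Let $\mathcal P_{h,l}$ consist of the paths of length $l$ in $\mathcal K_0\cup\dots\cup\mathcal K_h$ that use each shell at most once and contain the vertex 1. For $\kappa=1$, require in addition that they start at 1. Put $N_{h,l}=n^{-l}\sum_{\mathcal P_{h,l}}|c(\sigma)|^2$.

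Each $\sigma'\in\mathcal P_{h,l+1}\setminus\mathcal P_{h-1,l+1}$ arises uniquely by inserting some $k\in\mathcal K_h$ into some $\sigma\in\mathcal P_{h-1,l}$, at one of $\kappa$ ends or in one of $l$ edges. Fix this position. For a neighbor $j$ of $k$, let $\iota_j$ insert $\hat x_k$ in the slot of $\{j,k\}$. Lemma 6.1 gives
$$\Big|\iota_jc(\sigma')+\frac{c(\sigma)}{|x_k|}\Big|\le\frac{|c(\sigma'\setminus j)|}{|x_k|}+\frac{|x_j|}{|x_k|}|c(\sigma')|.$$
The square of the right side, multiplied by $n^{-l-1}$ and summed over $(\sigma,k)$, tends to zero. This follows from (6.4), because $\sum n^{-|\sigma|}|c(\sigma)|^2$ over all paths of length at most $H$ in the shells is bounded by Lemma 6.2.

For an end position, $|c(\sigma')|\ge|\iota_jc(\sigma')|$. By (6.3), the contribution to $N_{h,l+1}$ is at least $\delta N_{h-1,l}-o(1)$.

For an interior position with neighbors $j,j'$, the projections onto $\hat x_k$ in the two slots commute, so
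$$|c(\sigma')|^2\ge|\iota_jc(\sigma')|^2+|\iota_{j'}c(\sigma')|^2-|\iota_j\iota_{j'}c(\sigma')|^2.$$
The first two terms each contribute $\delta N_{h-1,l}+o(1)$. Up to the negligible error above, $\iota_j\iota_{j'}c(\sigma')$ is $-c(\sigma)/|x_k|$ with $\hat x_k$ in the slot of $\{j,j'\}$. By (6.3), it contributes at most $\frac\delta2N_{h-1,l}+o(1)$. Altogether,
$$N_{h,l+1}\ge N_{h-1,l+1}+\delta\big(\kappa+\tfrac32l\big)N_{h-1,l}-o(1).$$
Since $N_{h,0}=w^2$, induction yields
$$\sum_lN_{H,l}\ge w^2\sum_{l=0}^H\binom Hl\delta^l\prod_{i=0}^{l-1}\big(\kappa+\tfrac32i\big)-o(1).$$
By Lemma 6.2 and (6.1), the left side is at most $\mathbb E\,\mathrm{Tr}\,\mathbf P^3+o(1)$ for $\kappa=1$, and at most $w+o(1)$ for $\kappa=2$. As $H\to\infty$ and $\varepsilon\to0$, the sum on the right converges termwise to the binomial series of $(1-\lambda)^{-2\kappa/3}$, which diverges for $\lambda\ge1$. Fatou's lemma completes the proof. ∎

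## 7 Proof of Proposition 5.2

Fix $v>1$ with $v\lambda<1$, and a large integer $H$. Constants may depend on these and on other fixed parameters, but not on $p$.

### 7.1 A nested family of pencils

Real Euclidean spaces $\mathcal V_0\subset\dots\subset\mathcal V_H$ are constructed together with symmetric operators $\gamma_h(z)$ on $\mathcal V_h$ that are real-linear in $z\in\mathbb C$. Start with $\mathcal V_0=\mathbb C$, regarded as $\mathbb R^2$, and $\gamma_0(z)y=\overline{zy}$.

In a real orthonormal basis of $\mathcal V_{h-1}$, write $\gamma_{h-1}(z)=\Re(z\mathbf B)$ with $\mathbf B$ complex symmetric. Let $\mathcal V_h$ be the sum of two copies of the complexification of $\mathcal V_{h-1}$, regarded as a real space, and set
$$\gamma_h(z)y=\overline{\mathbf N(z)y},\qquad\mathbf N(z)=\begin{pmatrix}\frac34z\mathbf B+\frac14\bar z\bar{\mathbf B}&z\mathbf I\\ z\mathbf I&0\end{pmatrix}.$$
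Identify $\mathcal V_{h-1}$ with the real vectors in the first copy. Then $\gamma_h(z)$ is symmetric and invertible for $z\ne0$, and its compression to $\mathcal V_{h-1}$ is $\gamma_{h-1}(z)$.

Write $\gamma=\gamma_H$, let $\Pi_h$ be the projection on $\mathcal V_h$, and fix a unit vector $e\in\mathcal V_0$. Put $\mathbf G_h(z)=\gamma_h(z)^{-1}\Pi_h$ for $h\ge1$, and $\mathbf G_0(z)=\Pi_0$. For a word $\mathbf h=(h_0,\dots,h_l)$ over $\{0,\dots,H\}$, define
$$\mathbf G_{\mathbf h}=\mathbf G_{h_0}(\zeta_0)\gamma(\omega_1)\mathbf G_{h_1}(\zeta_1)\cdots\gamma(\omega_l)\mathbf G_{h_l}(\zeta_l),$$
where the $\zeta_i,\omega_i$ are independent and uniform on the unit circle. Finally, let
$$\varphi(t)=1+\sum_{l\ge1}\frac{l+5}8t^l,\qquad\chi(t)=1+\frac12\sum_{l\ge1}t^l,\qquad t_H=\frac{2vs}H,\qquad t_{h-1}=t_h\varphi(t_h).$$
Since $1/t_{h-1}=1/t_h-\frac34+O(t_h)$ and $v\lambda<1$, induction shows that $\max_ht_h=O(1/H)$ and $t_0/t_H\to(1-v\lambda)^{-1}$ as $H\to\infty$. Also $\chi(t)^2=\varphi(t)^{4/3}(1+O(t^2))$, so
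$$V:=\prod_{h=1}^H\chi(t_h)^2\to(1-v\lambda)^{-4/3}\qquad(H\to\infty).\tag{7.1}$$
Take $H$ so large that all $t_h<1$.

**Lemma 7.1.** *(a) Words without a zero satisfy $\Pi_0\mathbf G_{\mathbf h}\Pi_0=0$, and the sum of $t_H^l\,\mathbb E\|\mathbf G_{\mathbf h}\|_F^2$ over all such words is finite.*

*(b) Let $V_l$ be the sum of $t_H^l\,\mathbb E(e^T\mathbf G_{\mathbf h}e)^2$ over words with $l+1$ letters and exactly one zero. Then $\sum_lV_l=V$.*

*Proof.* Put $\mu=\prod_{i=1}^l\omega_i/\zeta_i$ and $\nu=\sum_{i=1}^l(\omega_i^2-\zeta_i^2)$. Multiplying triangular matrices gives
$$\mathbf J:=\prod_{i=1}^l\gamma_h(\zeta_i)^{-1}\gamma_h(\omega_i)=\prod_{i=1}^l\mathbf N(\zeta_i)^{-1}\mathbf N(\omega_i)=\mu\begin{pmatrix}\mathbf I&0\\ \frac14\bar\nu\bar{\mathbf B}&\mathbf I\end{pmatrix}.$$
Thus $\|\mathbf J\|\le C(l+1)$. The compressions to $\mathcal V_{h-1}$ of $\mathbf J\gamma_h(\zeta)^{-1}$, $\mathbf J$ and $\gamma_h(\omega_0)\mathbf J$ are, respectively,
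$$0,\qquad(\Re\mu)\mathbf I,\qquad\gamma_{h-1}(\omega_*),\quad\text{where }\ \omega_*=\tfrac34\mu\omega_0+\tfrac14\bar\mu\bar\omega_0(\omega_0^2+\nu).\tag{7.2}$$
Rotating all $\omega_i,\zeta_i$ by a common angle rotates $\omega_*$ by that angle, so its law is rotation invariant. For $l=0$, $\omega_*=\omega_0$. For $l\ge1$, $\omega_*$ is a combination of $2l+2$ distinct characters of the torus, whence
$$\mathbb E|\omega_*|^2=\frac{9+(2l+1)}{16}=\frac{l+5}8,\qquad\mathbb E(\Re\mu)^2=\frac12.$$

Now remove the letter $h=H$ from all words. By (7.2), a run of $l$ such letters between two smaller letters acts as a single factor $\gamma_{h-1}(\omega_*)$. Summing over $l$ changes the weight of that factor from $t_h$ to $\sum_lt_h^{l+1}\mathbb E|\omega_*|^2=t_{h-1}$.

In (b), the initial and final runs act as scalars $\Re\mu$, and each contributes $\chi(t_h)$. In (a), these runs, and words consisting only of the letter $h$, have summable weights because $t_h<1$. The latter words vanish after compression to $\mathcal V_{h-1}$. Repeating the argument for $h=H-1,\dots,1$ proves both parts. ∎

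From now on $\Gamma_1=\gamma(1)$ and $\Gamma_2=\gamma(\mathbf i)$ are treated as real symmetric $K\times K$ matrices, $K=2\cdot4^H$. The complex structures used in their construction play no further role.

**Lemma 7.2.** *Let $0<r_0\le\dots\le r_{H+1}$ and $\mathbf M=\sum_{h=0}^Hr_h(\Pi_h-\Pi_{h-1})$, with $\Pi_{-1}=0$. For $z\neq0$ and $1\le h\le H$, the matrix $\mathbf R(z)=(\gamma(z)+\mathbf i\mathbf M)^{-1}$ satisfies*
$$\|\mathbf R(z)\|\le\frac C{|z|},\qquad\|\mathbf R(z)-\mathbf G_h(z)\|\le\frac C{r_{h+1}}+\frac{Cr_h}{|z|^2},$$
*with $C$ independent of the $r_h$.*

*Proof.* For the first bound, scale to $|z|=1$. If it fails, there is a sequence of unit vectors $y$, points $z$ and matrices $\mathbf M$ with $(\gamma(z)+\mathbf i\mathbf M)y\to0$. Taking imaginary parts gives $y^*\mathbf My\to0$. Pass to a subsequence on which $y$, $z$ and all $r_h$ converge, the latter in $[0,\infty]$. Some $r_h$ must tend to zero, and we let $h$ be the last such index. The limit $y$ satisfies $y=\Pi_hy$ and $\gamma_h(z)y=0$, a contradiction.

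The identity $\mathbf i\mathbf R\mathbf M=\mathbf I-\mathbf R\gamma$ now gives $\|\mathbf R(\mathbf I-\Pi_h)\|\le C/r_{h+1}$. The second bound follows from
$$\mathbf R-\mathbf G_h=\mathbf R(\mathbf I-\Pi_h)(\mathbf I-\gamma\mathbf G_h)-\mathbf i\mathbf R\mathbf M\mathbf G_h.\qquad∎$$

### 7.2 Unbiased estimation of polynomials

Add independent $N(0,\eta\mathbf I_p)$ vectors to the observations, with $\eta>0$ small. This noise is needed in Section 7.5. Cut the resulting series into $N=\lfloor n/(n_0+q)\rfloor$ blocks of fixed length $n_0$, separated by gaps of length $q$. The blocks are i.i.d.

For $\iota=1,2$, let $\tilde g_\iota=\sum_{\tau\le\tau_0}b_{\iota\tau}\cos(\tau\theta)$ be a partial Fourier sum of $g_\iota/\psi_1^2$, with $\tau_0\ge q$. From the symmetrized sample autocovariances of a block, form
$$\mathbf Y^\iota=\sum_{\tau\le\tau_0}b_{\iota\tau}\mathbf S_\tau-\Big(\frac1{2\pi}\int_0^{2\pi}\tilde g_\iota(\psi_1+\eta)\,d\theta\Big)\mathbf I,\qquad\mathbf S_\tau=\frac{\sum_t(X_tX_{t-\tau}^T+X_{t-\tau}X_t^T)}{2(n_0-\tau)}.$$
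All constructions below are equivariant, so take $\mathbf U=\mathbf I$. Since $x_j$ has degree at most $\tau_0$, one has exactly $\mathbb E[\mathbf Y^1+\mathbf i\mathbf Y^2]=\mathrm{diag}(z_j)$.

Entries belonging to different pairs $\{j,k\}$ are uncorrelated. As $n_0\to\infty$, the covariance formula for Gaussian bilinear forms gives, uniformly in $j,k$,
$$n_0\,\mathrm{Cov}(\mathbf Y^\iota_{jk},\mathbf Y^{\iota'}_{jk})\to\frac{1+\delta_{jk}}{2\pi}\int_0^{2\pi}\tilde g_\iota\tilde g_{\iota'}(\psi_j+\eta)(\psi_k+\eta)\,d\theta.$$
The limit is close to $(1+\delta_{jk})\delta_{\iota\iota'}$ if $\tau_0$ is large and $\eta,|z_j|,|z_k|$ are small. Put $d=Kp=o(N)$. One can thus fix $\tau_0,\eta,n_0$ and constants $r_{H+1}\in(0,1)$ and $\beta\ge1$ such that, for large $p$,
$$\frac{\mathrm{Cov}\big((\mathbf Y^1_{jk},\mathbf Y^2_{jk})^T\big)}{N-d}\le\frac vn(1+\delta_{jk})\beta_j\beta_k\,\mathbf I_2.\tag{7.3}$$
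Here $\beta_j=1$ if $|z_j|<r_{H+1}$, and $\beta_j=\beta$ otherwise.

Let $\Xi=(\Xi^1,\Xi^2)$ be a circular complex Gaussian pair of symmetric matrices whose covariance is that of $\mathbf Y=(\mathbf Y^1,\mathbf Y^2)$ divided by $N-d$. For a scalar or matrix polynomial $\phi$, put
$$\|\phi\|_2^2=\mathbb E\|\phi(\mathbb E\mathbf Y+\Xi)\|_F^2,$$
and let $\phi_k$ be its part of degree $k$ in $\Xi$. Monomials with different multisets of edges $\{j,k\}$ are orthogonal. The norm increases with the covariance of $\Xi$, since averaging over an independent circular summand leaves a polynomial unchanged.

A polynomial $\phi$ of degree at most $d$ is the diagonal of a unique symmetric function of $d$ arguments that is affine in each. Let $\hat\phi$ be the U-statistic of the $N$ blocks with this kernel. Expanding at $\mathbb E\mathbf Y$ writes $\hat\phi$ as a sum of orthogonal terms. The $k$th is the average of the polarization of $\phi_k$ over all $k$-sets of centered blocks. Each summand has second moment $(N-d)^k\|\phi_k\|_2^2/k!$, and distinct summands are orthogonal. Hence
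$$\mathbb E\|\hat\phi\|_F^2=\sum_{k=0}^d\frac{(N-d)^k}{N(N-1)\cdots(N-k+1)}\|\phi_k\|_2^2.\tag{7.4}$$
The coefficients are at most one, and they tend to one for fixed $k$.

Take $r_0=(np)^{-1/4}$ and $r_h=p^{-(H+1-h)/(2H)}$ for $1\le h\le H$, and define
$$\mathbf L(\mathbf Y)=\sum_\iota\Gamma_\iota\otimes\mathbf Y^\iota+\mathbf i\mathbf M\otimes\mathbf I,\qquad\Delta=\frac{\det\mathbf L(\mathbf Y)}{\det\mathbf L(\mathbb E\mathbf Y)},\qquad\Phi=\frac{\mathrm{adj}\,\mathbf L(\mathbf Y)}{\det\mathbf L(\mathbb E\mathbf Y)},\qquad\Psi=\mathbf ir_0[\Phi].$$
Here $[\Phi]$ denotes the $p\times p$ matrix $(e^T\otimes\mathbf I)\Phi(e\otimes\mathbf I)$. The estimator will be based on $\hat\Psi/\hat\Delta$, in which the unknown denominator cancels.

Put $\mathbf W=\sum_\iota\Gamma_\iota\otimes\Xi^\iota$ and $\mathbf R=\mathbf L(\mathbb E\mathbf Y)^{-1}$. The latter is block diagonal, with block $\mathbf R_j=\mathbf R(z_j)$ at vertex $j$. Decompose
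$$\mathbf R=\bar{\mathbf R}+\mathbf R'+\mathbf E,$$
where $\bar{\mathbf R}_j=\mathbf G_h(z_j)$ if $r_h\le|z_j|<r_{h+1}$ with $1\le h\le H$, and $\mathbf R'_1=\Pi_0/(\mathbf ir_0)$. All other blocks of $\bar{\mathbf R}$ and $\mathbf R'$ are zero.

By Lemmas 5.1(a) and 7.2, each of these $H$ shells contributes $O(\Lambda p)$ to $\|\mathbf E\|_F^2$. The vertices $j\ge2$ with $|z_j|<r_1$ contribute $O(\Lambda p\log\Lambda)$, and the remaining ones $O(p)$. Since $r_0^{-2}=\Lambda^2p=n/\Lambda^2$,
$$r_0\|\mathbf E\|_F\to0,\qquad\|\mathbf R'\|_F=O(1/r_0)=o(\sqrt n),\qquad\|\bar{\mathbf R}\|_F^2=O(n),\qquad\|\bar{\mathbf R}\|^2=O(p).\tag{7.5}$$
Lemma 5.1(a) also shows that
$$\text{the $i$th largest of the numbers }\|\mathbf R_j\|^2/n\text{ is at most }C/(\Lambda^2i).\tag{7.6}$$
Finally, Lemma 7.1(a) and multilinearity give the exact identity
$$[(\bar{\mathbf R}\mathbf W)^l\bar{\mathbf R}]=0,\qquad l\ge0.\tag{7.7}$$

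### 7.3 Terms of high degree

**Lemma 7.3.** *There are $C<\infty$ and $\varrho<1$ such that $\|\Delta_k\|_2+\|\Psi_k\|_2\le C(k+1)\varrho^k$ for all large $p$ and all $k$.*

*Proof.* Increase the covariance of $\Xi$ to the right side of (7.3). The factors $\beta_j$ can then be removed from $\Xi$ by replacing $\mathbf R_j$ with $\beta_j\mathbf R_j$. This leaves $\Delta$ unchanged, multiplies the entries of $\Psi$ by numbers at least one, and preserves (7.5)–(7.7). So assume that $\Xi^\iota_{jk}=\sqrt{v(1+\delta_{jk})/n}\,\xi^\iota_{jk}$, with independent standard circular Gaussians $\xi^\iota_{jk}$, $j\le k$.

*Step 1: Multiplication by the noise.* For block diagonal $\mathbf D$, let
$$\mathcal T_{\mathbf D}(\mathbf Q)=\frac vn\sum_{j,\iota}\Gamma_\iota\mathbf D_j^*\mathbf Q\mathbf D_j\Gamma_\iota.$$
By Lemma 5.1(b) and (7.5), both $\mathcal T_{\mathbf R}$ and $\mathcal T_{\bar{\mathbf R}}$ converge to
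$$\mathcal T(\mathbf Q)=t_H\sum_{h=1}^H\mathbb E\big[\gamma(\omega)\mathbf G_h(\zeta)\mathbf Q\mathbf G_h(\zeta)\gamma(\omega)\big].$$
By Lemma 7.1(a), the series $\mathbf Q=\sum_{l\ge0}\mathcal T^l(\mathbf I)$ converges. Thus $\mathcal T(\mathbf Q)=\mathbf Q-\mathbf I\le\varrho_0^2\mathbf Q$ for some $\varrho_0<1$. Fix $\varrho_0<\varrho_1<\varrho<1$, and write $\|\Upsilon\|_{\mathbf Q}^2=\mathbb E\,\mathrm{Tr}\,\Upsilon^*(\mathbf Q\otimes\mathbf I)\Upsilon$ for a matrix polynomial $\Upsilon$. This norm is equivalent to $\|\cdot\|_2$, uniformly in $p$.

Multiplication by a standard circular Gaussian $\xi_a$ has adjoint $\partial_a$. Therefore
$$\Big\|\sum_a\xi_a\phi_a\Big\|_2^2=\sum_a\|\phi_a\|_2^2+\sum_{a,b}\langle\partial_b\phi_a,\partial_a\phi_b\rangle\le\sum_a\|\phi_a\|_2^2+\sum_{a,b}\|\partial_b\phi_a\|_2^2.$$
Apply this to each block row $j$ of $\mathbf D\mathbf W\Upsilon$, with $a,b$ ranging over the variables incident to $j$. With $m_j=\|\mathbf D_j\|^2/n$, the result is
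$$\|\mathbf D\mathbf W\Upsilon\|_{\mathbf Q}^2\le\|\Upsilon\|^2_{\mathcal T_{\mathbf D}(\mathbf Q)}+C\Big(\max_jm_j+\max\sum_jm_jd_j\Big)\|\Upsilon\|_{\mathbf Q}^2.\tag{7.8}$$
The second maximum is over the monomials of $\Upsilon$, and $d_j$ counts the factors of a monomial that are incident to $j$. The first maximum accounts for the doubled diagonal variance.

*Step 2: The adjugate.* The identities $(\mathbf I+\mathbf R\mathbf W)\Phi=\Delta\mathbf R$ and $\partial_a\Delta=\mathrm{Tr}(\Phi\,\partial_a\mathbf W)$ give, with $\Phi_{-1}=0$,
$$\Phi_i=\Delta_i\mathbf R-\mathbf R\mathbf W\Phi_{i-1},\qquad i\|\Delta_i\|_2^2=\sum_a\|\partial_a\Delta_i\|_2^2\le\frac Cn\|\Phi_{i-1}\|_2^2.\tag{7.9}$$
Variables incident to $j$ occur only in $K$ rows and $K$ columns. Since the entries of $\Phi$ are multiples of minors, their monomials have $d_j\le2K$.

Fix $k\ge1$ and small $\delta,\delta'>0$. Multiply the $\lfloor\delta'k\rfloor$ largest blocks of $\mathbf R$ by $\delta$, and mark the resulting objects with a tilde. For a monomial of $\tilde\Phi_{i-1}$ with $i\le k$, the damped vertices contribute at most $C\delta^2$ to $\sum_jm_jd_j$. The others contribute at most $C/(\Lambda^2\delta')$, by (7.6) and $\sum_jd_j\le2k$.

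Damping decreases $\mathcal T_{\mathbf R}(\mathbf Q)$. For a sufficiently small $\delta$, independent of $k$ and $\delta'$, (7.8) and (7.9) therefore yield, for large $p$,
$$\|\tilde\Phi_i\|_{\mathbf Q}\le(\varrho_1+C/\sqrt i)\|\tilde\Phi_{i-1}\|_{\mathbf Q},\qquad1\le i\le k.$$
Damping amounts to multiplying the rows and columns of $\mathbf W$, and then of $\Phi$, at the damped vertices by $\sqrt\delta$. It thus multiplies each coefficient of $\Phi$ by a factor of at least $\delta^{K\delta'k+1}$. Choosing $\delta'$ with $\varrho_1\delta^{-K\delta'}<\varrho$ gives
$$\|\Phi_k\|_2\le C\sqrt n\,\varrho^k,\qquad\|\Delta_k\|_2\le C\varrho^k.\tag{7.10}$$

*Step 3: The matrix $\Psi$.* For $k\ge\Lambda=r_0\sqrt n$, the claim follows from (7.10). For $k<\Lambda$, put $\Upsilon_i=(\mathbf R-\bar{\mathbf R})(\Delta_i\mathbf I-\mathbf W\Phi_{i-1})$. By (7.5), (7.8) and (7.10), $r_0\|\Upsilon_i\|_2\le C\varrho^i$. Iterating (7.9) and using (7.7) gives
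$$\Psi_k=\mathbf ir_0\sum_{l=0}^k\big[(-\bar{\mathbf R}\mathbf W)^l\Upsilon_{k-l}\big].$$
For $\mathbf D=\bar{\mathbf R}$ and degrees below $\Lambda$, the bracket in (7.8) is $O(\Lambda p/n)=o(1)$. Each multiplication by $\bar{\mathbf R}\mathbf W$ therefore contracts $\|\cdot\|_{\mathbf Q}$ by the factor $\varrho$, and the claim follows. ∎

### 7.4 Terms of fixed degree

**Lemma 7.4.** *As $p\to\infty$,*
$$\mathbb E|\hat\Psi_{11}-\hat\Delta|^2\to0,\qquad\mathbb E\|\hat\Psi\|_F^2\le V\,\mathbb E|\hat\Delta|^2+o(1).$$

*Proof.* Return to the original covariance of $\Xi$. By (7.4) and Lemmas 7.1(b) and 7.3, it suffices to show for fixed $k$ that
$$\|(\Psi_k)_{11}-\Delta_k\|_2\to0,\qquad\|\Psi_k\|_2^2\le\sum_{l\le k}V_l\|\Delta_{k-l}\|_2^2+o(1).\tag{7.11}$$
Lemma A.3 gives $\|\phi\phi'\|_2\le C\|\phi\|_2\|\phi'\|_2$ for polynomials of bounded degree. This is used throughout.

*Step 1: Reduction to paths.* For block diagonal $\mathbf D^0,\dots,\mathbf D^l$, expand $\mathbf D^0\mathbf W\mathbf D^1\cdots\mathbf W\mathbf D^l$ over walks $(j_0,\dots,j_l)$. For $l\ge1$, only boundedly many walks share a multiset of edges. The contribution of any set of walks therefore has squared norm at most
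$$Cn^{-l}\sum_{\text{walks}}\prod_i\|\mathbf D^i_{j_i}\|^2.\tag{7.12}$$
The same bound holds for $l=0$, and for the closed walks in $\mathrm{Tr}(\mathbf D^1\mathbf W\cdots\mathbf D^l\mathbf W)$.

Now $\Psi_k=\sum_{l\le k}\Delta_{k-l}\mathbf F_l$ with $\mathbf F_l=\mathbf ir_0[(-\mathbf R\mathbf W)^l\mathbf R]$. Substitute $\mathbf R=\bar{\mathbf R}+\mathbf R'+\mathbf E$. The term containing only $\bar{\mathbf R}$ vanishes by (7.7). By (7.5) and (7.12), terms containing $\mathbf E$ or two factors $\mathbf R'$ have norm $o(1)$, as do the remaining walks with a repeated vertex.

Up to $o(1)$, $\mathbf F_l$ is thus a sum of terms $\mathbf F_\sigma$ over paths of length $l$ through vertex 1, with $\mathbf R'$ at that vertex and $\bar{\mathbf R}$ elsewhere. Only the path $(1)$ contributes to the entry $(1,1)$, and it contributes 1. This proves the first part of (7.11).

Every real-linear function $\phi$ on $\mathbb C$ satisfies $|\phi(1)|^2+|\phi(\mathbf i)|^2=2\mathbb E|\phi(\omega)|^2$. By (7.3), each edge of a path thus carries weight at most $2v/n$. By Lemma 5.1(b), each shell carries weight $(1+o(1))ns/H$, with asymptotically uniform directions. Hence
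$$\sum_{|\sigma|=l}\|\mathbf F_\sigma\|_2^2\le V_l+o(1).\tag{7.13}$$

*Step 2: Separation of the determinant.* Obtain $\Delta_i^\sigma$ from $\Delta_i$ by setting to zero all variables incident to $\sigma$. Equivalently, set $\mathbf R_j=0$ for $j\in\sigma$. By Newton's identities, $\Delta_i$ is a fixed polynomial in the traces of powers of $\mathbf R\mathbf W$. So (7.6) and (7.12) give $\max_\sigma\|\Delta_i-\Delta_i^\sigma\|_2=O(1/\Lambda)$.

A multigraph with $k$ edges contains boundedly many paths through vertex 1. Consequently,
$$\Big\|\sum_\sigma(\Delta_{k-|\sigma|}-\Delta^\sigma_{k-|\sigma|})\mathbf F_\sigma\Big\|_2^2\le\frac C{\Lambda^2}\sum_\sigma\|\mathbf F_\sigma\|_2^2\to0.$$
The terms $\Delta^\sigma_{k-|\sigma|}\mathbf F_\sigma$ are orthogonal, because in each of their monomials $\sigma$ is the connected component of the row index. By independence, each has norm at most $\|\Delta_{k-|\sigma|}\|_2\|\mathbf F_\sigma\|_2$. With (7.13), this proves (7.11). ∎

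### 7.5 The estimator

Given $\varepsilon>0$, put $V'=1/w_*+\varepsilon$. By (7.1), choose $v$ and $H$ so that $V<V'$. For $c>0$, consider the event
$$\mathcal E=\big\{|\hat\Delta|\ge c,\ \|\hat\Psi\|_F^2\le V'|\hat\Delta|^2\big\}.$$
Since $\mathbb E\hat\Delta=1$, Lemma 7.4 gives
$$V'\,\mathbb E[|\hat\Delta|^2\mathbf 1_{\mathcal E}]+V'c^2\ge\mathbb E\big[V'|\hat\Delta|^2-\|\hat\Psi\|_F^2\big]\ge V'-V-o(1).$$
The variables $|\hat\Delta|^2$ are uniformly integrable. Indeed, the terms of order at most $k$ in (7.4) form a Gaussian polynomial of degree at most $2k$, to which Lemma A.3 applies, and Lemma 7.3 controls the rest. Hence $\liminf\mathbb P(\mathcal E)>c$ for a small enough constant $c$.

It remains to raise this probability. Given $\mathbf U$ and $(\alpha_j)$, the original and the noisy data are jointly Gaussian, with canonical correlations at most $\varkappa=\{\max\psi/(\max\psi+\eta)\}^{1/2}<1$. For $b\in(0,1)$, let $\mathcal B$ be the event that $\mathbb P(\mathcal E\mid X_1,\dots,X_n)\le b$. Then $\mathbb P(\mathcal B\cap\mathcal E)\le b$, and Lemma A.4 gives $\mathbb P(\mathcal B)\le b^{1-\varkappa}/c$.

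Repeat the construction with $J$ independent copies of the added noise. The probability that $\mathcal E$ never occurs is at most $b^{1-\varkappa}/c+(1-b)^J$. This is below $\varepsilon$ for suitable fixed $b$ and $J$.

Among the copies with $\hat\Delta\ne0$ and $\|\hat\Psi\|_F^2\le V'|\hat\Delta|^2$, select one with the largest $|\hat\Delta|$ and set
$$\hat{\mathbf P}=\Re(\hat\Psi/\hat\Delta)/V'.$$
Set $\hat{\mathbf P}=0$ if there is none. Neither the selection nor the ratio depends on $\det\mathbf L(\mathbb E\mathbf Y)$, so $\alpha_2,\dots,\alpha_p$ are not used.

The matrix $\hat{\mathbf P}$ is symmetric, and $\|\hat{\mathbf P}\|_F^2\le1/V'\le w_*$. If $\mathcal E$ occurs for some copy, the selected copy has $|\hat\Delta|\ge c$. Lemma 7.4 then gives $u_1^T\hat{\mathbf P}u_1=1/V'+o_P(1)$. It follows that
$$\limsup\mathbb E\|\hat{\mathbf P}-u_1u_1^T\|_F^2\le1-1/V'+4\varepsilon.$$
The fixed parameters were chosen independently of the realized $\alpha_j$. Integrating over the $\alpha_j$ and letting $\varepsilon\to0$ sufficiently slowly proves Proposition 5.2. ∎

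## Appendix A: Technical lemmas

**Lemma A.1** (Daniels, 1945). *If $\hat F$ is the empirical distribution function of an i.i.d. uniform sample on $[0,1]$, then $\mathbb P(\sup_{0<t\le1}\hat F(t)/t\ge x)=1/x$ for $x\ge1$.*

**Lemma A.2** (Gray, 2006). *Let $\psi>0$, $g$ and $g'$ be real trigonometric polynomials. The spectrum of $\mathbf T(g)$ lies in $[\min g,\max g]$, and*
$$\frac1n\mathrm{Tr}\big(\mathbf T(\psi)^{-1}\mathbf T(g)\mathbf T(\psi)^{-1}\mathbf T(g')\big)\to\frac1{2\pi}\int_0^{2\pi}\frac{gg'}{\psi^2}\,d\theta.$$

**Lemma A.3** (Hypercontractivity; see Janson, 1997). *A Hilbert space valued polynomial $\phi$ of degree at most $k$ in jointly Gaussian variables satisfies $\mathbb E\|\phi\|^4\le C_k(\mathbb E\|\phi\|^2)^2$, where $C_k$ depends only on $k$.*

**Lemma A.4** (Reverse hypercontractivity; Borell, 1982; see also Mossel et al., 2006). *If $Y,Y'$ are jointly Gaussian vectors with all canonical correlations at most $\varkappa<1$, then for all Borel sets $A,A'$,*
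$$\mathbb P(Y\in A,\,Y'\in A')\ge\{\mathbb P(Y\in A)\,\mathbb P(Y'\in A')\}^{1/(1-\varkappa)}.$$
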